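\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}_\epsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\RD}{\mathfrak{R}_{\mathrm{DRO}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\KL}{\mathrm{KL}}

\title{Beyond empirical convergence:\\ sharp finite-sample regret in heterogeneous environments}
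\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much is lost by seeing only finitely many samples from a past that differs from the future? Besbes, Ma and Mouchtaki bound the asymptotic regret in such heterogeneous environments by the regret of a distributionally robust (DRO) problem in which the historical distribution is known. Their reduction gives no rate, and it requires empirical measures to converge in the distance that defines the heterogeneity. We remove that requirement and determine the cost of doing so. Consider any convex notion of heterogeneity, under a mild regularity condition, and a problem with $N$ actions and payoffs in $[0,1]$. We show that the minimax regret with $n$ samples is at least the minimax DRO regret and exceeds it by at most $6\sqrt{\log N}/n^{1/4}$. This error does not depend on the distance, the radius or the sample space. The result extends through covers to newsvendor, pricing and ski-rental. We prove that the error is optimal up to a constant factor for large $N\ge n^2$, already among integral probability metrics. The policy cannot simply apply the optimal DRO rule to the empirical measure, since this may fail for every $n$. For optimal transport distances, including total variation, we show that such plug-in policies do satisfy a finite-sample reduction.
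\end{abstract}

\section{Introduction}

Decisions such as prices and inventory levels are usually tuned on data collected under conditions that have since changed. The decision-maker (DM) then suffers from two kinds of error. One comes from the change itself and remains however much data is available. The other comes from having a finite sample. It is convenient to study the first error in isolation, by pretending that the historical distribution is known. This paper asks when that simplification is legitimate, and how many samples it takes.

\subsection{Framework description}

\noindent\textbf{Framework (Section~\ref{sec:form}).} We work in the model of \citet{BMM}. A decision is evaluated under an unknown distribution $\mu$. The DM sees $n$ independent samples, each drawn from its own unknown distribution within distance $\epsilon$ of $\mu$. The worst-case expected regret of a policy $\pi$ is denoted by $\R_n^\pi(\epsilon)$. Its DRO regret $\RD^\pi(\epsilon)$ is the worst-case regret when there is one historical distribution and the policy receives it exactly. A star denotes the best value over policies.

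\medskip
\noindent\textbf{The existing reduction.} Theorem 1 of \citet{BMM} concerns bounded objectives and policies that depend only on the empirical measure. It states that
\begin{equation}\label{eq:BMM}
\limsup_{n\to\infty}\R_n^\pi(\epsilon)\le\lim_{\eta\to\epsilon^+}\RD^\pi(\eta),
\end{equation}
provided the distance is a metric, is convex in each argument, and has the \emph{empirical triangular convergence} (ETC) property. This property asks that, for every triangular array of distributions, the distance between the empirical measure and the average distribution tend to zero almost surely. On a continuous sample space it fails for total variation, Hellinger and Kullback--Leibler. It holds for the Wasserstein distance on a cube, but at a speed that deteriorates with the dimension. Finite-sample guarantees are among the open questions of that paper.

\subsection{Contributions}

\subsubsection{A finite-sample reduction for every convex heterogeneity (Section~\ref{sec:red})}

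Our main result, Theorem~\ref{thm:main}, makes no assumption on the convergence of empirical measures. Suppose that $N$ randomized actions suffice to come within $\delta$ of the optimum under every distribution. Under a regularity condition, for every convex heterogeneity, every $\epsilon$ and every $n$,
\[
\RD^*(\epsilon)\;\le\;\R_n^*(\epsilon)\;\le\;\RD^*(\epsilon)+2\delta+\frac{6\sqrt{\log N}}{n^{1/4}}.
\]
The error contains no feature of the distance. The theorem also gives a nearly parametric error if one accepts a factor of order $\log n$ in front of the DRO regret.

\subsubsection{Tightness (Section~\ref{sec:tight})}

With i.i.d.\ data from $\mu$, a regret of $\gamma$ requires order $\log N/\gamma^2$ samples in the worst case. One might expect the same number to bring the DM within $\gamma$ of the DRO regret. Theorem~\ref{thm:lower} shows that this is false: the worst-case order is $\log^2N/\gamma^4$. We also show that plug-in policies can fail under the assumptions of Theorem~\ref{thm:main}, and that uniform convergence of the objective cannot replace the cover.

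\subsubsection{Evaluation of plug-in policies (Section~\ref{sec:plug})}

Theorem~\ref{thm:main} concerns the best policy, whereas \eqref{eq:BMM} evaluates a given one. Theorem~\ref{thm:plug}, which is more elementary, gives a finite-sample bound that implies \eqref{eq:BMM}. It also extends \eqref{eq:BMM} to all optimal transport distances when the objective satisfies uniform convergence. Table~\ref{tab} compares the statements.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
 & Distance & Objective & Policy & Excess over DRO regret\\
\midrule
Bound \eqref{eq:BMM} & convex, ETC & bounded & any plug-in & $o(1)$, at radius $\epsilon^+$\\
Theorem~\ref{thm:main} & any convex & regular cover & best & $\le 2\delta+6\sqrt{\log N}/n^{1/4}$\\
Theorem~\ref{thm:lower} & some IPM & $N\ge n^2$ actions & best & $\ge c\min\{1,\sqrt{\log N}/n^{1/4}\}$\\
Theorem~\ref{thm:plug} & any transport & bounded & any plug-in & $\le 2U_n+4/\sqrt n$\\
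\bottomrule
\end{tabular}
\caption{\textbf{Reductions to the DRO problem.} IPM stands for integral probability metric. The quantity $U_n$ is the i.i.d.\ uniform deviation of the objective.}\label{tab}
\end{table}

\subsection{Further related work}

\noindent\textbf{Connection to decision making against constrained adversaries.} The closest general framework is that of \citet{CR}, in which nature picks each observation's law from an unknown constraint set. They bound the minimax risk by a decision-estimation coefficient. In our setting, this is a DRO regret in which the historical distribution is known only up to a positive Hellinger radius. Their algorithm is based on exploration by optimization \citep{LS,LG,FRSS}. Our Lemma~\ref{lem:policy} adapts that technique, and we claim no novelty for it. What is new is the comparison with the DRO regret itself, with leading constant one and uniformly over distances (Lemmas~\ref{lem:common} and~\ref{lem:info}), together with the matching lower bound.

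\medskip
\noindent\textbf{Connection to robust statistics.} \citet{ZJS} obtain finite-sample guarantees under total variation and Wasserstein corruption, by weakening the distance or enlarging the model in a task-specific way. Their analysis compares two distributions through a common minorant, while ours uses a common majorant of many. \citet{BV} compare oblivious and adaptive adversaries for general transport costs. The coupling in Theorem~\ref{thm:plug}(ii) is the one behind the easy direction of that comparison, which also appears in \citet{ZJS}.

\medskip
\noindent\textbf{Connection to regret under distribution shift.} \citet{MM} give finite-sample bounds for Sample Average Approximation (SAA) under drift. Their limit is a uniform deviation, which can be far above the DRO regret. \citet{AZ} analyze minimax regret optimization over a class of reweightings, with errors that depend on that class. \citet{NK} treat linear regression under $2$-Wasserstein perturbations, including finite samples. We are not aware of an earlier bound whose error is uniform over all convex distances.

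\medskip
\noindent\textbf{Connection to sparse strategies in games.} We use the sampling argument of \citet{Alt} and \citet{LY}, by which a mixed strategy against $N$ actions can be approximated to accuracy $\gamma$ with support of size $O(\log N/\gamma^2)$. Our lower bound uses the known idea that random games make this size necessary \citep{Alt,KY}. We prove the version we need.

\subsection{Preliminaries}

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$, $\Delta(A)$ for the probability measures on $A$, and $\Delta_N=\Delta([N])$. We set $\mu(f)=\int f\,d\mu$ and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The point mass at $\xi$ is $\delta_\xi$. The measure $\nu_1\vee\dots\vee\nu_K$ is obtained by taking the pointwise maximum of densities. Logarithms are natural unless a base is shown. The appendix contains the proofs.

\section{Problem formulation}\label{sec:form}

An instance consists of an action space $\X$, a sample space $\Xi$, a set $\cP\subset\Delta(\Xi)$, a distance $d$ and a measurable objective $g:\X\times\Xi\to[0,1]$ to be maximized. Any bounded profit or cost can be brought to this form by an affine change. For $\rho\in\Delta(\X)$ and $\mu\in\cP$, let
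\[
\G(\rho,\mu)=\E_{x\sim\rho,\,\xi\sim\mu}[g(x,\xi)],\qquad \opt(\mu)=\sup_{x\in\X}\G(x,\mu),\qquad \reg(\rho,\mu)=\opt(\mu)-\G(\rho,\mu).
\]

\subsection{Heterogeneous environments}

By a distance we mean any map $d:\cP\times\cP\to[0,\infty]$ with $d(\mu,\mu)=0$. It need not be symmetric or satisfy the triangle inequality. For $\epsilon\in[0,\infty)$, the admissible pairs of future and historical distributions form the set
\[
\C=\{(\mu,\nu)\in\cP\times\cP:\ d(\mu,\nu)\le\epsilon\}.
\]

\begin{definition}[Convex heterogeneity]
The heterogeneity is convex if $\C$ is a convex set.
\end{definition}

This is a condition on both arguments jointly. It holds for every integral probability metric $d_\cF(\mu,\nu)=\sup_{f\in\cF}|\mu(f)-\nu(f)|$ and every optimal transport cost. It also holds for $\phi$-divergences in either direction, and for Huber contamination, where $\C=\{\nu\ge(1-\epsilon)\mu\}$.

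\subsection{Data-driven policies and performance}

A policy $\pi$ is a Markov kernel from $\Xi^n$ to $\X$. We define
\[
\R_n^\pi(\epsilon)=\sup_{\mu\in\cP}\ \sup_{\nu_1,\dots,\nu_n:\,(\mu,\nu_i)\in\C}\E\big[\reg(\pi(\xi_1,\dots,\xi_n),\mu)\big],\qquad \R_n^*(\epsilon)=\inf_\pi\R_n^\pi(\epsilon),
\]
where the samples $\xi_i\sim\nu_i$ are independent. Permuting the samples uniformly at random never increases $\R_n^\pi$. Hence $\R_n^*$ is unchanged if policies see only $n$ and the empirical measure $\hat\nu_n$, as in \citet{BMM}.

A map $\pi:\cP\to\Delta(\X)$ defines a \emph{plug-in} (or sample-size-agnostic) policy, which plays $\pi(\hat\nu_n)$. Its DRO regret and the minimax DRO regret are
\[
\RD^\pi(\epsilon)=\sup_{(\mu,\nu)\in\C}\reg(\pi(\nu),\mu),\qquad
\RD^*(\epsilon)=\sup_{\nu\in\cP}\ \inf_{\rho\in\Delta(\X)}\ \sup_{\mu:\,(\mu,\nu)\in\C}\reg(\rho,\mu).
\]
Thus $\RD^*(\epsilon)\le\RD^\pi(\epsilon)$ for every $\pi$. Three plug-in policies will appear. SAA maximizes $\G(\cdot,\nu)$. The DRO policy maximizes the worst-case objective over $\{\mu:(\mu,\nu)\in\C\}$. The regret DRO (RDRO) policy minimizes the worst-case regret over the same set.

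\section{Reduction without empirical convergence}\label{sec:red}

In place of a condition on the complexity of the distance, we impose one on the objective.

\begin{definition}[Regular cover]\label{def:cover}
An $(N,\delta)$-cover is a family $\alpha_1,\dots,\alpha_N\in\Delta(\X)$, with $N\ge2$, whose payoffs $g_a(\xi)=\E_{x\sim\alpha_a}[g(x,\xi)]$ satisfy
\[
\max_{a\in[N]}\mu(g_a)\ge\opt(\mu)-\delta\qquad\text{for every }\mu\in\cP.
\]
The cover is regular if at least one of the following holds.
\begin{itemize}
\item[(D)] $\cP$ consists of all probability measures absolutely continuous with respect to a $\sigma$-finite measure $\lambda$.
\item[(C)] $\Xi$ is a compact metric space, $\cP=\Delta(\Xi)$, the set $\C$ is weakly closed, and each $g_a$ is continuous.
\end{itemize}
\end{definition}

A problem with $N$ actions has an $(N,0)$-cover. Case (D) includes all distributions on a countable space and all densities on a Euclidean space. Case (C) allows a discontinuous $g$, because randomization can smooth the payoff. Regularity ensures that $\cP$ is rich enough and that a minimax theorem applies. Even for testing between two convex sets, the usual minimax identity can fail without a condition of this kind \citep{LRR}.

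\begin{theorem}[Finite-sample reduction]\label{thm:main}
Assume that the heterogeneity is convex and that the instance has a regular $(N,\delta)$-cover. Then, for every $n\ge1$,
\begin{equation}\label{eq:main}
\RD^*(\epsilon)\;\le\;\R_n^*(\epsilon)\;\le\;\RD^*(\epsilon)+2\delta+\frac{6\sqrt{\log N}}{n^{1/4}}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:fast}
\R_n^*(\epsilon)\;\le\;\lceil\log_2(2n)\rceil\left(\RD^*(\epsilon)+4\sqrt{\frac{\log N}{n}}\right)+2\delta.
\end{equation}
\end{theorem}

If regular covers exist for every $\delta>0$, then $\R_n^*(\epsilon)$ converges to exactly $\RD^*(\epsilon)$, with no limit in the radius. Moreover, a bound on the DRO regret of any rule becomes an achievable finite-sample guarantee. The lower bound in \eqref{eq:main} is the simulation argument of \citet[Appendix B]{BMM}. The two upper bounds are our contribution.

\subsection{Proof ingredients and the policy}

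The three lemmas below hold under the assumptions of Theorem~\ref{thm:main}. The DRO regret only constrains futures that share \emph{the same} historical distribution. With finitely many samples, nature can also confuse the DM with historical distributions that are merely hard to distinguish, and these may be very far apart in $d$. Our first lemma makes them equal by adding mass to each.

\begin{lemma}[Common historical distribution]\label{lem:common}
Let $(\mu_j,\nu_j)\in\C$ for $j\in[K]$, and let $1+t$ be the total mass of $\nu_1\vee\dots\vee\nu_K$. Then
\[
\frac1K\sum_{j=1}^K\opt(\mu_j)-\opt\Big(\frac1K\sum_{j=1}^K\mu_j\Big)\le\RD^*(\epsilon)+2t.
\]
\end{lemma}

A \emph{scenario family} consists of a prior $q\in\Delta_N$ and a pair $(\mu_a,\nu_a)\in\C$ for each label $a\in[N]$. With $\bar\mu=\sum_aq_a\mu_a$ and $\bar\nu=\sum_aq_a\nu_a$, define
\[
J=\sum_aq_a\mu_a(g_a)-\max_{b\in[N]}\bar\mu(g_b),\qquad I=\sum_{a:\,q_a>0}q_a\KL(\nu_a\|\bar\nu).
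\]
Here $J$ is the gain from playing the action named by the label, and $I$ is the information that one sample carries about the label.

\begin{lemma}[Regret and information]\label{lem:info}
For every scenario family, all integers $K,\ell\ge1$ and every $\tau\in(0,1]$,
\begin{align}
J&\le\RD^*(\epsilon)+\delta+\sqrt{\frac{\log N}{2K}}+\frac{3\tau}2+\frac{2K}{\tau}\,I,\label{eq:info1}\\
J&\le\ell\left(\RD^*(\epsilon)+2\sqrt{2I}\right)+\delta+\sqrt{\frac{\log N}{2^{\ell+1}}}.\label{eq:info2}
\end{align}
\end{lemma}

Merging all $N$ scenarios could require too much added mass, so for \eqref{eq:info1} we merge only $K$ sampled ones. Sampling costs about $\sqrt{\log N/K}$ and merging costs about $\sqrt{KI}$. The next lemma effectively sets $I=\log N/n$. The two costs then balance at $K\approx\sqrt n$, which explains the exponent $1/4$.

\begin{lemma}[From information to a policy]\label{lem:policy}
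Let $W\in\mathbb R$ and $\beta>0$. If $J\le W+\beta I$ for every scenario family, then $\R_n^*(\epsilon)\le W+\delta+\beta\log N/n$.
\end{lemma}

The policy keeps weights $p^i\in\Delta_N$, starting from the uniform ones. At step $i$ it chooses a mixture $w^i\in\Delta_N$ and an update rule $u^i:\Xi\to\Delta_N$ that satisfy, up to an arbitrarily small slack, the convex constraints
\[
\mu(g_a)-\sum_bw^i_b\,\mu(g_b)\le W+\beta\int\log\frac{u^i_a}{p^i_a}\,d\nu\qquad\text{for all }a\in[N],\ (\mu,\nu)\in\C.
\]
It then sets $p^{i+1}=u^i(\xi_i)$. At the end it plays the cover action $\alpha_b$ with probability $\frac1n\sum_iw_b^i$. Whenever an action beats the current mixture by more than $W$, its log-weight grows in expectation, and the total growth is at most $\log N$. The guarantee persists if nature chooses $\nu_i$ after seeing $\xi_1,\dots,\xi_{i-1}$.

\subsection{Application to newsvendor, pricing and ski-rental}

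Let $\X=\Xi=[0,M]$ and $\cP=\Delta(\Xi)$. The three problems of \citet{BMM} have, respectively, cost $c_u(\xi-x)^++c_o(x-\xi)^+$, revenue $x\one\{\xi\ge x\}$, and cost $\xi\one\{\xi\le x\}+(b+x)\one\{\xi>x\}$. We measure their regrets in units of $\max(c_u,c_o)M$, $M$ and $M+b$.

\begin{corollary}[Classical problems]\label{cor:three}
For each of these problems, if $\C$ is convex and weakly closed, then for every $n\ge2$,
\[
0\le\R_n^*(\epsilon)-\RD^*(\epsilon)\le\frac4n+\frac{6\sqrt{\log n}}{n^{1/4}}.
\]
\end{corollary}

This single bound covers the Kolmogorov, Wasserstein, total variation and Hellinger distances, and the Kullback--Leibler and $\chi^2$ divergences in both directions. It also covers every IPM generated by continuous functions.

\section{Tightness of the reduction}\label{sec:tight}

\subsection{The fourth-root rate is optimal}

The balance between sampling and merging reflects a real obstruction.

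\begin{theorem}[Matching lower bound]\label{thm:lower}
There are universal constants $c>0$ and $N_0$ with the following property. For every $n\ge1$ and $N\ge\max\{N_0,n^2\}$, there is an instance with $N$ actions, a finite $\Xi$, $\cP=\Delta(\Xi)$, an integral probability metric and a radius $\epsilon>0$ such that
\[
\R_n^*(\epsilon)\ge\RD^*(\epsilon)+c\min\left\{1,\frac{\sqrt{\log N}}{n^{1/4}}\right\}.
\]
The bound holds even if nature must take $\nu_1=\dots=\nu_n$.
\end{theorem}

These instances satisfy (D) with $\delta=0$. In this range of $N$, the largest possible gap between the finite-sample and DRO problems is therefore of order exactly $\min\{1,(\log^2N/n)^{1/4}\}$.

\medskip
\noindent\textbf{Proof sketch.} We construct about $N/2$ futures, each of which leaves a faint trace in its historical distribution. No distribution has enough mass to carry $K\approx\sqrt n$ traces at once. A DM who knows the historical distribution thus has fewer than $K$ serious candidates, and a random payoff matrix lets her gain order $\sqrt{\log N/K}$ on all of them together. With $n$ samples the traces are too faint to narrow the list, and this gain is lost.

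\subsection{The roles of the policy and of the cover}

Under ETC, \citet{BMM} show that the RDRO policy is essentially optimal in the limit. Without ETC it can be as bad as possible.

\begin{proposition}[Failure of plug-in policies]\label{prop:plug}
There is an instance with two actions, an IPM, a radius $\epsilon$ and a regular $(2,0)$-cover for which $\RD^*(\epsilon)\le1/2$, while the SAA, DRO and RDRO policies have $\R_n^\pi(\epsilon)=1$ for every $n$. In this instance \eqref{eq:BMM} fails for the RDRO policy.
\end{proposition}

One may also ask whether it is enough that the problem be easy with i.i.d.\ data. Define
\[
\Unif(\mu,\mu')=\sup_{x\in\X}|\G(x,\mu)-\G(x,\mu')|,\qquad U_n=\sup_{\mu\in\cP}\E[\Unif(\mu,\hat\mu_n)],
\]
where $\hat\mu_n$ is the empirical measure of $n$ i.i.d.\ draws from $\mu$. The expectation is an outer one if needed.

\begin{proposition}[Uniform convergence does not suffice]\label{prop:cover}
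There is an instance satisfying (D), with countably many actions, an IPM and a radius $\epsilon$, such that $\RD^*(\epsilon)\le3/4$, while $U_n\le n^{-1/2}$ and $\R_n^*(\epsilon)=1$ for every $n$.
\end{proposition}

\section{Finite-sample evaluation of plug-in policies}\label{sec:plug}

By Proposition~\ref{prop:plug}, a guarantee for every plug-in policy needs more structure on the distance. For a Polish space $\Xi$, a \emph{transport distance} is a map
\[
d(\mu,\nu)=\inf\{\E[c(\zeta,\xi)]:\ \zeta\sim\mu,\ \xi\sim\nu\},
\]
where $c:\Xi\times\Xi\to[0,\infty]$ is lower semicontinuous and vanishes on the diagonal. Total variation is an example, as is the $p$-th power of the $p$-Wasserstein distance.

\begin{theorem}[Plug-in policies]\label{thm:plug}
Let $\pi$ be a plug-in policy and let $n\ge1$.
\begin{itemize}
\item[(i)] Suppose that $\cP$ is convex and contains the empirical measures, and that $d$ is a metric which is convex in each argument. Let $D_n=d(\hat\nu_n,\frac1n\sum_i\nu_i)$. For every $\epsilon>0$,
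\[
\R_n^\pi(\epsilon)\le\RD^\pi(\epsilon)+2\sup_{\nu_1,\dots,\nu_n\in\cP}\E\left[\frac{D_n}{\epsilon+D_n}\right].
\]
\item[(ii)] Suppose that $\cP=\Delta(\Xi)$ and that $d$ is a transport distance. For every $\epsilon\ge0$,
\[
\R_n^\pi(\epsilon)\le\RD^\pi(\epsilon)+2U_n+\frac4{\sqrt n}.
\]
\end{itemize}
\end{theorem}

Under ETC the last term in (i) vanishes, by bounded convergence along a nearly worst-case triangular array. This gives \eqref{eq:BMM} without the right limit when $\epsilon>0$, and \eqref{eq:BMM} at $\epsilon=0$ follows by monotonicity in the radius.

Part (ii) needs no ETC and no moment condition, and the distance does not enter the error. In the three classical problems, each normalized $g(x,\cdot)$ has total variation at most one, so $\Unif$ is at most the Kolmogorov distance $d_K$. The inequality $\mathbb P(d_K(\mu,\hat\mu_n)>t)\le2e^{-2nt^2}$ \citep{Mas} gives $U_n\le1.26/\sqrt n$, so the error in (ii) is at most $7/\sqrt n$.

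For example, \citet[proof of Proposition 8]{BMM} show that lowering the SAA price by $\sqrt{M\epsilon}$ gives DRO regret at most $4\sqrt{M\epsilon}$ under the Wasserstein distance. For every $n$, the same policy therefore has regret at most $4\sqrt{M\epsilon}+7M/\sqrt n$.

\section{Open questions and concluding remarks}

For problems with regular covers, the DRO problem gives the exact limit of what can be achieved under any convex heterogeneity. Convergence of empirical measures is not needed for this, although it does protect plug-in policies.

Several questions remain. First, Theorem~\ref{thm:lower} assumes $N\ge n^2$, and its instance depends on $n$ and $N$. We have not determined the worst-case gap for small $N$, or for a fixed objective such as pricing. Second, we do not know whether the factor $\lceil\log_2(2n)\rceil$ in \eqref{eq:fast} can be replaced by a constant. Finally, our policy uses $d$ and $\epsilon$ and solves a convex problem that may be infinite-dimensional. We make no claim about its running time.

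\appendix

\section{Proofs for Section~\ref{sec:red}}

Throughout this section, $V=\RD^*(\epsilon)\in[0,1]$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:common}}]
Let $\bar\mu=\frac1K\sum_j\mu_j$. Suppose first that $t=0$, so that all $\nu_j$ equal one distribution $\nu$. For every $\rho\in\Delta(\X)$,
\[
\sup_{\mu:\,(\mu,\nu)\in\C}\reg(\rho,\mu)\ge\frac1K\sum_j\reg(\rho,\mu_j)\ge\frac1K\sum_j\opt(\mu_j)-\opt(\bar\mu).
\]
Taking the infimum over $\rho$ proves this case.

Now let $t>0$ and $\nu^\vee=\nu_1\vee\dots\vee\nu_K$. Each $\sigma_j=(\nu^\vee-\nu_j)/t$ is a probability measure, and it belongs to $\cP$ under both (D) and (C). Set
\[
(\mu_j',\nu')=\frac1{1+t}(\mu_j,\nu_j)+\frac t{1+t}(\sigma_j,\sigma_j).
\]
This pair lies in $\C$ by convexity, and $\nu'=\nu^\vee/(1+t)$ does not depend on $j$. Let $\bar\mu'=\frac1K\sum_j\mu_j'$. Since $0\le g\le1$, we have $\opt(\mu_j)\le(1+t)\opt(\mu_j')$ and $(1+t)\opt(\bar\mu')\le\opt(\bar\mu)+t$. Applying the first case to the pairs $(\mu_j',\nu')$ gives
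\[
\frac1K\sum_j\opt(\mu_j)-\opt(\bar\mu)\le(1+t)V+t\le V+2t.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:info}}]
\textit{Step 1: Sampling scenarios.} Draw $A_1,A_2,\dots$ independently from $q$, and let $e_K=\E[\opt(\frac1K\sum_{j\le K}\mu_{A_j})]$. Then $e_1\ge\sum_aq_a\mu_a(g_a)$, and
\[
e_K\stackrel{(a)}\le\delta+\E\Big[\max_b\frac1K\sum_{j\le K}\mu_{A_j}(g_b)\Big]\stackrel{(b)}\le\delta+\max_b\bar\mu(g_b)+\sqrt{\frac{\log N}{2K}}.
\]
Here $(a)$ uses the cover. For $(b)$, Hoeffding's lemma shows that each of the $N$ centered averages is sub-Gaussian with variance proxy $1/(4K)$, and we apply the usual maximal inequality. Therefore
\begin{equation}\label{eq:sample}
J\le e_1-e_K+\delta+\sqrt{\frac{\log N}{2K}}.
\end{equation}

\textit{Step 2: Merging $K$ scenarios at once.} For $q_a>0$ let $r_a=d\nu_a/d\bar\nu$. The function $\varphi(r)=r\log r-r+1$ is nonnegative, and $\int\varphi(r_a)\,d\bar\nu=\KL(\nu_a\|\bar\nu)$. For $\tau\in(0,1]$,
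\[
\sup_{r\ge0}\{\tau r-\varphi(r)\}=e^\tau-1\le\tau+\tfrac34\tau^2.
\]
It follows that, pointwise,
\[
\max_{j\le K}r_{A_j}\le1+\frac{3\tau}4+\frac1\tau\sum_{j\le K}\varphi(r_{A_j}).
\]
Let $1+t$ be the mass of $\nu_{A_1}\vee\dots\vee\nu_{A_K}$. Integrating against $\bar\nu$ and taking expectations gives $\E[t]\le3\tau/4+KI/\tau$. Lemma~\ref{lem:common} gives $e_1-e_K\le V+2\E[t]$. Together with \eqref{eq:sample}, this proves \eqref{eq:info1}.

\textit{Step 3: Merging two at a time.} Fix $k\ge1$. Let $(\mu',\nu')$ be the average of the pairs $(\mu_{A_j},\nu_{A_j})$ over $j\le k$, and let $(\mu'',\nu'')$ be the average over $k<j\le2k$. Both lie in $\C$, and $\nu'\vee\nu''$ has mass $1+d_{TV}(\nu',\nu'')$. Hence
\[
e_k-e_{2k}\stackrel{(a)}\le V+2\E[d_{TV}(\nu',\nu'')]\stackrel{(b)}\le V+4\sum_aq_ad_{TV}(\nu_a,\bar\nu)\stackrel{(c)}\le V+2\sqrt{2I}.
\]
Inequality $(a)$ is Lemma~\ref{lem:common} for two pairs, $(b)$ uses the triangle inequality and convexity of $d_{TV}$, and $(c)$ uses Pinsker's and Jensen's inequalities. Summing over $k=1,2,4,\dots,2^{\ell-1}$ and using \eqref{eq:sample} with $K=2^\ell$ proves \eqref{eq:info2}.
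\end{proof}

The next proof uses the following form of the minimax theorem of \citet{Fan}. \emph{Let $A$ be a compact convex subset of a Hausdorff topological vector space, and let $B$ be a convex subset of a vector space. If $F:A\times B\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\inf_A\sup_BF=\sup_B\inf_AF$.}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:policy}}]
Fix $\theta\in(0,1/2]$ and let $\Delta^\theta=\{p\in\Delta_N:\min_ap_a\ge\theta/N\}$. For $w\in\Delta_N$ write $g_w=\sum_bw_bg_b$.

\textit{Step 1: A one-sample game.} Fix $p\in\Delta^\theta$. Let $B$ be the set of tuples of measures $(q_a\mu_a,q_a\nu_a)_{a\in[N]}$ arising from scenario families. It is convex because $\C$ is. For $w\in\Delta_N$ and measurable $u:\Xi\to\Delta^\theta$, define
\[
F=\sum_aq_a\Big[\mu_a(g_a-g_w)-\beta\int\log\frac{u_a}{p_a}\,d\nu_a\Big].
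\]
This function is finite, convex in $(w,u)$ and affine on $B$.

Given a scenario family, let $w$ be a point mass at a maximizer of $\bar\mu(g_b)$. Let $h:\Xi\to\Delta_N$ be a version of the posterior, $h_a=d(q_a\nu_a)/d\bar\nu$, and take $u_a=(1-\theta)h_a+\theta/N$. Then
\[
\sum_aq_a\int\log\frac{u_a}{p_a}\,d\nu_a\ge\log(1-\theta)+I+\KL(q\|p)\ge I-2\theta.
\]
This choice gives $F\le J-\beta I+2\beta\theta$, and so
\begin{equation}\label{eq:maximin}
\sup_B\ \inf_{w,u}F\le W+2\beta\theta.
\end{equation}

\textit{Step 2: Exchanging the order of play.} Under (D) we may take $\lambda$ to be a probability measure. The maps $u$ form a bounded closed convex subset of $L^2(\lambda;\mathbb R^N)$, which is weakly compact. Since $\nu_a\ll\lambda$ and the integrands are bounded, $F$ is norm-continuous in $(w,u)$. Being convex, it is weakly lower semicontinuous, so Fan's theorem applies. Each $u$ has a representative with values in $\Delta^\theta$ everywhere.

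Under (C) we restrict to continuous $u$. This preserves \eqref{eq:maximin}. Indeed, a measurable $u$ can be approximated in $L^1(\bar\nu)$ by continuous maps, which we then project onto the convex set $\Delta^\theta$. The values of $F$ converge because $q_a\nu_a\le\bar\nu$ and the logarithm is Lipschitz on $[\theta/N,1]$. The set $B$ is a continuous image of $\Delta_N\times\C^N$, so it is compact for the topology of weak convergence of measures. For continuous $u$, the function $F$ is continuous on $B$. Fan's theorem therefore applies to $-F$, with the players interchanged.

In both cases there is a pair $(w,u)$ with $\sup_BF\le W+3\beta\theta$. Taking $q$ to be a point mass yields
\begin{equation}\label{eq:step}
\mu(g_a-g_w)\le W+3\beta\theta+\beta\int\log\frac{u_a}{p_a}\,d\nu\qquad\text{for all }a\in[N],\ (\mu,\nu)\in\C.
\end{equation}

\textit{Step 3: A measurable choice.} Partition $\Delta^\theta$ into finitely many Borel cells on which each $\log p_a$ varies by at most $\theta$. On each cell, use the pair $(w,u)$ of one fixed point of that cell. We obtain a finitely valued measurable map $p\mapsto(w^p,u^p)$ that satisfies \eqref{eq:step} with $4\beta\theta$ in place of $3\beta\theta$.

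\textit{Step 4: Telescoping.} Let $p^1$ be uniform, $w^i=w^{p^i}$ and $p^{i+1}=u^{p^i}(\xi_i)$. The policy plays $\alpha_b$ with probability $\frac1n\sum_{i=1}^nw^i_b$. Fix $\mu$ and admissible $\nu_1,\dots,\nu_n$, and choose $a$ with $\mu(g_a)\ge\opt(\mu)-\delta$. Given $\xi_1,\dots,\xi_{i-1}$, the vector $p^i$ is fixed and $\xi_i$ has law $\nu_i$. Thus
\[
\E[\mu(g_a-g_{w^i})]\le W+4\beta\theta+\beta\,\E[\log p_a^{i+1}-\log p_a^i].
\]
Average over $i\in[n]$ and use $\log p_a^{n+1}-\log p_a^1\le\log N$. The expected regret is at most $\delta+W+4\beta\theta+\beta\log N/n$. Since $\theta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\textit{Step 1: Lower bound.} Fix a policy $\pi$ and $\nu\in\cP$. Let $\rho$ be the law of its action when the samples are i.i.d.\ from $\nu$. For each $\mu$ with $(\mu,\nu)\in\C$, the expected regret equals $\reg(\rho,\mu)$. Hence $\R_n^\pi(\epsilon)\ge\inf_{\rho'}\sup_{\mu:(\mu,\nu)\in\C}\reg(\rho',\mu)$. The supremum of the right side over $\nu$ is $V$.

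\textit{Step 2: Upper bound in \eqref{eq:main}.} Let $\omega=\sqrt{\log N}/n^{1/4}$. The claim is trivial if $\omega>1/2$. Otherwise, take $\tau=2\omega$ and $K=\lceil\sqrt n\rceil\le2\sqrt n$ in \eqref{eq:info1}. Lemma~\ref{lem:policy} with $\beta=K/\omega$ gives
\[
\R_n^*(\epsilon)\le V+2\delta+\frac\omega{\sqrt2}+3\omega+\frac{K\log N}{\omega n}\le V+2\delta+\Big(\frac1{\sqrt2}+5\Big)\omega.
\]

\textit{Step 3: Proof of \eqref{eq:fast}.} Let $s=\sqrt{\log N/n}$ and $\ell=\lceil\log_2(2n)\rceil$. Since $2\sqrt{2I}\le s+2I/s$, inequality \eqref{eq:info2} gives
\[
J\le\ell(V+s)+\delta+\frac s2+\frac{2\ell}sI.
\]
Lemma~\ref{lem:policy} then yields $\R_n^*(\epsilon)\le\ell(V+3s)+s/2+2\delta\le\ell(V+4s)+2\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:three}}]
We exhibit an $(N,2/N)$-cover with continuous payoffs for each problem. The result then follows from case (C) of Theorem~\ref{thm:main} with $N=n$. Let $h=M/N$.

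For newsvendor, use the actions $h,2h,\dots,Nh$. The normalized cost is continuous in $\xi$ and $(1/M)$-Lipschitz in $x$.

For pricing, let $\alpha_a$ be uniform on $[(a-1)h,ah]$. Lowering a price by $v$ loses at most $v$ for every $\xi$. If $x\ge h$, one of these intervals lies in $[x-2h,x]$. If $x<h$, the price $x$ earns at most $h$.

For ski-rental, let $\alpha_a$ be uniform on $[ah,(a+1)h]$ for $a<N$, and let $\alpha_N=\delta_M$. Postponing the purchase by $v$ costs at most $v$ for every $\xi$. For every $x$, some $\alpha_a$ is supported in $[x,x+2h]$.

In the last two problems, $g(x,\cdot)$ can be discontinuous only at $x$. The uniformly randomized payoffs are therefore continuous by dominated convergence. The ski-rental action $M$ has the continuous cost $\xi$.
\end{proof}

\section{Proofs for Section~\ref{sec:tight}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Set
\[
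L=\lfloor N/2\rfloor,\qquad k=\Big\lfloor\frac{\log L}{10}\Big\rfloor,\qquad m=\max\Big\{576,\Big\lceil\frac{8\sqrt n}k\Big\rceil\Big\},\qquad K=km,
\]
and let $\eta=m^{-1/2}$, $\kappa=2/K$ and $\epsilon=\eta/(12K)$. Since $n\le\sqrt N$, we have $m=O(N^{1/4})$ and $K=O(N^{1/4}\log N)$, uniformly in $n$. We take $N_0$ large, so that $k\ge1$ and $K\le L$. Note that $\eta\le1/24$ and $\kappa\le2\eta^2\le\eta/12$.

\textit{Step 1: The sample space and the distance.} Let $\Xi$ be the disjoint union of $\{y_1,\dots,y_L\}$ and $Z=\{0,1\}^L$. Let $\nu_0$ be the law on $Z$ with independent Bernoulli$(\kappa)$ coordinates. For $a\in[L]$, define a distribution on $Z$ by
\[
\nu_a(z)=\nu_0(z)\,\frac{1+5\eta z_a}{1+5\eta\kappa}.
\]
Then $\nu_b\le2\nu_a$ for all $a,b\in[L]$. Let $d=d_\cF$, where
\[
\cF=\{f:\ \|f\|_\infty\le1\text{ and }|f(y_a)-\nu_a(f)|\le\epsilon\text{ for all }a\in[L]\}.
\]
This is a metric, because $\cF$ contains every $f$ with $\|f\|_\infty\le\epsilon/2$. By construction, $d(\delta_{y_a},\nu_a)\le\epsilon$.

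The set $\cF$ is the polar of the finite set of vectors $\pm\delta_\xi$ and $\pm(\delta_{y_a}-\nu_a)/\epsilon$. By the bipolar theorem, $d(\mu,\nu)\le\epsilon$ implies that $(\mu-\nu)/\epsilon$ lies in their convex hull. In particular,
\begin{equation}\label{eq:polar}
\mu-\nu=\sum_{b\in[L]}c_b(\delta_{y_b}-\nu_b)+e,\qquad\text{with }\sum_b|c_b|\le1\text{ and }\sum_\xi|e(\xi)|\le\epsilon.
\end{equation}

Let $\Lambda_a=d\nu_a^{\otimes n}/d\nu_0^{\otimes n}$, and let $\E_0$ denote expectation under $\nu_0^{\otimes n}$. Then
\begin{equation}\label{eq:chi}
\E_0[\Lambda_a^2]\le(1+25\eta^2\kappa)^n\le\exp\Big(\frac{50n}{km^2}\Big)\le e^k\le L^{1/10}.
\end{equation}

\textit{Step 2: A sign matrix.} We claim that, for large $N_0$, some $s\in\{-1,1\}^{L\times L}$ has both of the following properties.
\begin{itemize}
\item[(S1)] For every $S\subset[L]$ of size $K$, there is a nonempty $B_S\subset[L]$ such that $\bar s_a=|B_S|^{-1}\sum_{b\in B_S}s_{ab}$ is at least $\eta/4$ for $a\in S$ and at least $-\eta/4$ for $a\notin S$.
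\item[(S2)] $\E_0\big[\max_b\big|\frac1L\sum_a\Lambda_as_{ab}\big|\big]\le L^{-2/5}$.
\end{itemize}
Draw the entries independently and uniformly. Fix $S$ and let $B_S=\{b:\sum_{a\in S}s_{ab}\ge\eta K/2\}$. A sum $Q$ of $m$ independent signs has $\E[Q^2]=m$ and $\E[Q^4]\le3m^2$. The Paley--Zygmund inequality and symmetry give $\mathbb P(Q\ge\sqrt m/2)\ge3/32$. Split $S$ into $k$ blocks of size $m$. Since $\eta K/2=k\sqrt m/2$,
\[
\mathbb P(b\in B_S)\ge(3/32)^k\ge L^{-1/4}.
\]
By Chernoff's bound, $|B_S|\ge L^{3/4}/2$ except with probability at most $\exp(-L^{3/4}/8)$.

Conditionally on $B_S$, the columns in $B_S$ are independent. An entry in such a column has mean at least $\eta/2$ if $a\in S$, by symmetry among the rows of $S$, and mean zero otherwise. When $|B_S|\ge L^{3/4}/2$, Hoeffding's inequality shows that a given row violates (S1) with conditional probability at most $\exp(-|B_S|\eta^2/32)\le\exp(-L^{3/4}/(64m))$. Thus (S1) fails with probability at most
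\[
L^K\Big(e^{-L^{3/4}/8}+L\,e^{-L^{3/4}/(64m)}\Big).
\]
This tends to zero, because $K\log L=O(N^{1/4}\log^2N)$ and $L^{3/4}/m=\Omega(N^{1/2})$.

For (S2), the sub-Gaussian maximal inequality bounds the mean over $s$ of the left side by
\[
\frac{\sqrt{2\log(2L)}}L\,\E_0\Big[\Big(\sum_a\Lambda_a^2\Big)^{1/2}\Big]\le\sqrt{2\log(2L)}\,L^{-9/20},
\]
where we used \eqref{eq:chi}. By Markov's inequality, (S2) also fails with probability tending to zero. This proves the claim.

Fix such a matrix. The actions are $x_1,\dots,x_L$ and $x_1',\dots,x_L'$, with one action duplicated if $N$ is odd. All payoffs vanish on $Z$, and
\[
g(x_b,y_a)=\one\{a=b\},\qquad g(x_b',y_a)=\frac{1+s_{ab}}4.
\]

\textit{Step 3: Lower bound with $n$ samples.} Nature draws $a$ uniformly from $[L]$, sets $\mu=\delta_{y_a}$, and generates every sample from $\nu_a$. Then $\opt(\mu)=1$. The expected payoff of any policy is at most
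\[
\E_0\Big[\max_x\frac1L\sum_a\Lambda_ag(x,y_a)\Big]\stackrel{(a)}\le\frac{\E_0[\max_a\Lambda_a]}L+\frac{1+L^{-2/5}}4\stackrel{(b)}\le\frac14+2L^{-2/5}.
\]
In $(a)$ we bound the maximum by the sum of the maxima over the two types of action, and use $\E_0[\Lambda_a]=1$ and (S2). In $(b)$ we use $\max_a\Lambda_a\le(\sum_a\Lambda_a^2)^{1/2}$ and \eqref{eq:chi}. Therefore
\begin{equation}\label{eq:lbn}
\R_n^*(\epsilon)\ge\frac34-2L^{-2/5}.
\end{equation}

\textit{Step 4: A known historical distribution leaves few candidates.} Fix any $\nu\in\Delta(\Xi)$. Let $H$ be the set of $a\in[L]$ for which some $\mu^a$ satisfies $d(\mu^a,\nu)\le\epsilon$ and $\mu^a(y_a)>1-\eta/6$. We show that $|H|<K$.

Suppose not, and take $K$ elements of $H$. Those with $\nu(y_a)\le2/K=\kappa$ form a set $T$ with $K/2\le|T|\le K$. For $a\in T$, apply \eqref{eq:polar} to $\mu^a-\nu$ and call the remainder $e^a$. Evaluating at $y_a$ gives
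\[
c_a\ge1-\eta/6-\kappa-\epsilon\ge1-\eta/3,
\]
and hence $\sum_{b\ne a}|c_b|\le\eta/3$. Evaluating at $z\in Z$ and using $\mu^a\ge0$ and $\nu_b\le2\nu_a$ gives
\[
\nu(z)\ge\sum_bc_b\nu_b(z)-|e^a(z)|\ge(1-\eta)\nu_a(z)-|e^a(z)|.
\]
Take the maximum over $a\in T$ and sum over $z$. Since $(1-\kappa)^{|T|}\le e^{-1}<2/5$,
\[
1+K\epsilon\ge(1-\eta)\,\frac{1+5\eta\big(1-(1-\kappa)^{|T|}\big)}{1+5\eta\kappa}\ge\frac{(1-\eta)(1+3\eta)}{1+5\eta\kappa}.
\]
However, $(1-\eta)(1+3\eta)>1+\eta$, while $(1+K\epsilon)(1+5\eta\kappa)\le(1+\eta/12)^2<1+\eta$. This is a contradiction.

\textit{Step 5: Upper bound on the DRO regret.} Choose $S\supset H$ of size $K$, and let $\rho$ be uniform on $\{x_b':b\in B_S\}$. Take any $\mu$ with $d(\mu,\nu)\le\epsilon$. Each action $x_b'$ earns at most $1/2$, so it beats $\rho$ by at most $1/2$. Since payoffs are nonnegative,
\[
\G(x_a,\mu)-\G(\rho,\mu)\le\mu(y_a)\,\frac{3-\bar s_a}4.
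\]
For $a\in S$ this is at most $3/4-\eta/16$, by (S1). For $a\notin S$ we have $a\notin H$, so it is at most $(1-\eta/6)(3/4+\eta/16)\le3/4-\eta/16$. As $\nu$ was arbitrary, $\RD^*(\epsilon)\le3/4-\eta/16$.

We combine this with \eqref{eq:lbn}. Since $\eta=\Omega(N^{-1/8})$, the gap $\R_n^*(\epsilon)-\RD^*(\epsilon)$ is at least $\eta/32$ for large $N_0$. Finally, $\eta\ge\min\{1/24,\sqrt k/(4n^{1/4})\}$, and $k\ge(\log N)/20$ for large $N_0$.
\end{proof}

The remaining proofs use the following consequence of $0\le g\le1$. For all $\rho$, $\mu$ and $\mu'$,
\begin{equation}\label{eq:stab}
|\reg(\rho,\mu)-\reg(\rho,\mu')|\le2\,\Unif(\mu,\mu')\le2\,d_{TV}(\mu,\mu').
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:plug}}]
Let $\Xi=[0,1]\cup\{2\}$, $\cP=\Delta(\Xi)$ and $\X=\{0,1\}$, with $g(1,\xi)=\one\{\xi=2\}=1-g(0,\xi)$. Let $\epsilon=1/4$. Let $\cF$ consist of the continuous $f:\Xi\to[-1,1]$ with $|f(2)-\int_0^1f|\le1/4$, and let $d=d_\cF$. Then (C) holds. Playing each action with probability $1/2$ shows that $\RD^*(\epsilon)\le1/2$.

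Let the future distribution be $\delta_2$ and let the samples be uniform on $[0,1]$. This is admissible by the definition of $\cF$. For any realized sample, some $f\in\cF$ equals $-1$ at all sample points and has $f(2)=1$: take $f$ equal to one outside small neighborhoods of those points. Every $\mu$ with $d(\mu,\hat\nu_n)\le\epsilon$ therefore satisfies
\[
2\mu(\{2\})\le\mu(f)-\hat\nu_n(f)\le1/4.
\]
On this ball, action $0$ beats action $1$ by at least $3/4$. All three policies thus play action $0$, and their regret under $\delta_2$ is one.

It remains to treat the right limit in \eqref{eq:BMM}. If $d(\mu,\nu)\le\eta$ with $\eta>\epsilon$, then $\mu'=\frac\epsilon\eta\mu+(1-\frac\epsilon\eta)\nu$ satisfies $d(\mu',\nu)\le\epsilon$. By \eqref{eq:stab}, $\RD^\pi(\eta)\le\RD^\pi(\epsilon)+2(1-\epsilon/\eta)$. For the RDRO policy, the right side of \eqref{eq:BMM} is therefore at most $1/2$.
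\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cover}}]
Let $\X=\{1,2,\dots\}$. Let $\Xi$ be the disjoint union of $Y=\{y_a:a\in\X\}$ and $Z=\{-1,1\}^{\X}$, and let $g(a,\xi)=\one\{\xi=y_a\}$. Let $\nu_0$ be the uniform product measure on $Z$. Take $\cP$ as in (D), with $\lambda$ the sum of $\nu_0$ and the counting measure on $Y$. We have $U_n\le n^{-1/2}$, because $\sum_a\mathrm{Var}(\hat\mu_n(y_a))\le1/n$.

Define $f_a(y_b)=\one\{a=b\}$ and $f_a(z)=z_a$. Let $\epsilon=1/10$ and consider the IPM
\[
d(\mu,\nu)=\max\Big\{\sup_a|\mu(f_a)-\nu(f_a)|,\ \tfrac1{10}d_{TV}(\mu,\nu)\Big\}.
\]
If $d(\mu,\nu)\le\epsilon$ and $\mu(y_a)>3/4$, then $\nu(f_a)>1/2-\epsilon=0.4$, while $\nu(f_b)<1/4+\epsilon=0.35$ for every $b\ne a$. For a given $\nu$, at most one $a$ can arise in this way. Playing that action if it exists, and any action otherwise, gives $\RD^*(\epsilon)\le3/4$.

Let $\nu_a=\nu_0(\,\cdot\mid z_a=1)$. Then $\nu_a(f_b)=f_b(y_a)$ for all $b$, so $d(\delta_{y_a},\nu_a)\le\epsilon$. Also $\nu_a^{\otimes n}\le2^n\nu_0^{\otimes n}$. For any policy, let $P_a$ be the probability that it plays $a$ under $\nu_a^{\otimes n}$. Then $\sum_aP_a\le2^n$, so $\inf_aP_a=0$. Its regret under $\delta_{y_a}$ is $1-P_a$, which proves that $\R_n^*(\epsilon)=1$.
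\end{proof}

\section{Proof for Section~\ref{sec:plug}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:plug}}]
Fix $\mu$ and admissible $\nu_1,\dots,\nu_n$. By \eqref{eq:stab}, any $\mu'\in\cP$ with $d(\mu',\hat\nu_n)\le\epsilon$ gives
\begin{equation}\label{eq:witness}
\reg(\pi(\hat\nu_n),\mu)\le\RD^\pi(\epsilon)+2\,\Unif(\mu,\mu').
\end{equation}
In each part we construct such a $\mu'$ along every sample path.

\textit{Part (i).} Convexity and the triangle inequality give $d(\mu,\hat\nu_n)\le\epsilon+D_n$. Let $s=D_n/(\epsilon+D_n)$ and $\mu'=(1-s)\mu+s\hat\nu_n$. By convexity, $d(\mu',\hat\nu_n)\le(1-s)(\epsilon+D_n)=\epsilon$. Since $\Unif(\mu,\mu')\le s$, the claim follows from \eqref{eq:witness}.

\textit{Part (ii), Step 1: Coupling.} A nonnegative lower semicontinuous cost on a Polish space admits an optimal coupling \citep[Theorem 4.1]{Vil}. We may therefore take independent pairs $(\zeta_i,\xi_i)$ with $\zeta_i\sim\mu$, $\xi_i\sim\nu_i$ and $\E[c_i]\le\epsilon$, where $c_i=c(\zeta_i,\xi_i)$. Let $\hat\mu_n$ be the empirical measure of the $\zeta_i$.

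\textit{Step 2: Restoring the budget.} The realized cost may exceed $n\epsilon$, so we undo the most expensive moves. Define
\[
Q(v)=\sum_i\one\{c_i>v\},\qquad s=\sup_{v\ge0}\big\{Q(v)-\E[Q(v)]\big\}\in[0,n].
\]
Sort the indices by decreasing cost, and give the index $i$ in position $j$ the weight $w_i=\min\{1,(s-j+1)^+\}$. Then $\sum_iw_i=s$, and
\[
\sum_i(1-w_i)c_i=\int_0^\infty(Q(v)-s)^+\,dv\le\int_0^\infty\E[Q(v)]\,dv\le n\epsilon.
\]
Let $\mu'=\frac1n\sum_i[(1-w_i)\delta_{\zeta_i}+w_i\delta_{\xi_i}]$. Since $c$ vanishes on the diagonal, the last display shows that $d(\mu',\hat\nu_n)\le\epsilon$. Moreover, $\Unif(\mu,\mu')\le\Unif(\mu,\hat\mu_n)+s/n$.

\textit{Step 3: The amount undone.} Let $\sigma_1,\dots,\sigma_n$ be independent signs and let $S_j=\sigma_1+\dots+\sigma_j$. Then
\[
\E[s]\stackrel{(a)}\le2\,\E\Big[\sup_{v\ge0}\sum_i\sigma_i\one\{c_i>v\}\Big]\stackrel{(b)}\le2\,\E\Big[\max_{0\le j\le n}S_j\Big]\stackrel{(c)}\le2\,\E|S_n|\le2\sqrt n.
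\]
Inequality $(a)$ is symmetrization. For $(b)$, condition on the costs and note that the sets $\{i:c_i>v\}$ are nested. Inequality $(c)$ follows from L\'evy's inequality. Taking expectations in \eqref{eq:witness} completes the proof.
\end{proof}

\end{document}
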